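# A short proof of Γ-convergence for two-scale Gibbs approximations of bilevel problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Carlier and Mallozzi approximate the value of a bilevel problem by averaging the leader's cost against a two-scale Gibbs measure. For continuous costs on compact metric spaces, a reference measure with full support and suitable weights, they prove pointwise and Γ-convergence to the optimistic value. A variant of their scheme converges pointwise to the pessimistic value and Γ-converges to its lower semicontinuous envelope. We give a short, self-contained proof of both theorems, with the same assumptions and the same weights. One application of Jensen's inequality replaces all the tail estimates and weak limits of measures. It also gives a one-sided error bound which is uniform in the leader's strategy.

**Keywords:** bilevel optimization, Gibbs measures, Γ-convergence, Jensen's inequality.

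**MS Classification:** 90C26, 49J45, 91A65.

## 1 Introduction

In a bilevel problem, a leader chooses $x$, a follower answers with a minimizer $y$ of $\psi(x,\cdot)$, and the leader pays $\varphi(x,y)$. When there are several best replies, the most favorable one for the leader defines the optimistic value $\varphi_*(x)$ and the least favorable one defines the pessimistic value $\varphi^*(x)$. These functions may be discontinuous even for smooth costs, so it is natural to look for regular approximations.

In [2], Carlier and Mallozzi let the follower play at random, with a density proportional to $e^{-\lambda(\psi\pm\delta_\lambda\varphi)}$ with respect to a measure of full support. For continuous costs on compact metric spaces, they construct weights $\delta_\lambda$ for which the leader's expected cost converges as $\lambda\to+\infty$. With the plus sign, it converges pointwise and Γ-converges to $\varphi_*$ [2, Theorem 5.1]. With the minus sign, it converges pointwise to $\varphi^*$ and Γ-converges to the lower semicontinuous envelope of $\varphi^*$ [2, Theorem 6.1].

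Their proof, the only one we know of, goes through the limits of the Gibbs measures. A tail estimate is applied at each of the two scales and combined with weak star compactness and the Portmanteau theorem. The Γ-liminf inequality needs another argument of this kind in the optimistic case. In the pessimistic case, it needs a uniform version of the tail estimate and an argument by contradiction.

In the present note, we estimate only the mean of the Gibbs potential. Let $g=\psi-\min_y\psi\ge0$ be the follower's regret. Jensen's inequality gives

$$
\text{(mean regret)}+\delta_\lambda\,\text{(mean cost of the leader)}\ \le\ \delta_\lambda\varphi_*(x)+o(\delta_\lambda), \tag{1.1}
$$

uniformly in $x$. This inequality controls both scales at once. Since the regret is nonnegative, it bounds the leader's mean cost from above. Since the leader's cost is bounded, it also forces the mean regret to vanish, and this yields the matching lower bound. The pessimistic theorem then follows by a change of sign and a diagonal choice of recovery points.

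The ingredients are classical. The bound on the mean energy of a Gibbs measure by Jensen's inequality appears in Beltrán and Hardy [1, Lemma 2.2]; see also [6, Section 3.5] for a related estimate. Perturbing the follower's cost by a small multiple of the leader's goes back to Molodtsov, see Loridan and Morgan [4]. The function $\varphi+kg$ used in our lower bound is the usual value function penalty, see [3, 8], and the covering argument we apply to it is that of Dini's theorem. For exact minimizers in place of Gibbs measures, a one-sided bound analogous to (1.1) can be found in [7, Proposition 2.3]. A different Gibbs relaxation, with error bounds under Polyak–Łojasiewicz type assumptions, is studied in [5]. The scheme, the weights and the convergence theorems are due to [2]. Our contribution is the observation that (1.1) suffices to prove these theorems, and we use no result from the papers just cited.

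Section 2 fixes the notation. Section 3 contains the estimate on Gibbs measures, and section 4 checks that the weights of [2] are large enough to absorb its error term. The optimistic and pessimistic theorems are proved in sections 5 and 6, and section 7 collects a few remarks.

## 2 Setting

Let $X$ and $Y$ be nonempty compact metric spaces, let $\varphi,\psi\in C(X\times Y)$, and put $M:=\max|\varphi|$. We assume that $Y$ has at least two points, since otherwise all the values and approximations below equal the same continuous function of $x$. Closed balls are denoted by $B_r(\cdot)$. The regret

$$
g(x,y):=\psi(x,y)-\min_Y\psi(x,\cdot)
$$

is continuous and nonnegative, and it vanishes exactly when $y$ is a best reply to $x$. Thus

$$
\varphi_*(x)=\min\{\varphi(x,y):g(x,y)=0\},\qquad
\varphi^*(x)=\max\{\varphi(x,y):g(x,y)=0\}.
$$

The lower semicontinuous envelope of $\varphi^*$ is

$$
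\underline{\varphi^*}(x):=\sup_{r>0}\ \inf_{B_r(x)}\varphi^*.
$$

By uniform continuity, we can fix an increasing homeomorphism $\omega$ of $[0,+\infty)$ such that, for all $x\in X$ and $y,z\in Y$,

$$
|\varphi(x,y)-\varphi(x,z)|+|\psi(x,y)-\psi(x,z)|\le\omega(\operatorname{dist}(y,z)). \tag{2.1}
$$

We also fix a Borel probability measure $\nu$ on $Y$ with full support, and set

$$
\alpha_\nu(r):=\inf_{y\in Y}\nu(B_r(y)),\qquad r>0.
$$

This number is positive: finitely many balls of radius $r/2$ cover $Y$, and every ball of radius $r$ contains one of them.

For $\lambda>0$ and $w\in C(Y)$, the associated Gibbs measure is

$$
\nu_{\lambda,w}:=\frac{e^{-\lambda w}\,\nu}{\int_Ye^{-\lambda w}\,\mathrm d\nu}.
$$

It depends on $w$ only up to an additive constant. Given weights $\delta_\lambda>0$, the approximations of [2] are

$$
\varphi_\lambda(x):=\int_Y\varphi(x,\cdot)\,\mathrm d\nu_{\lambda,(\psi+\delta_\lambda\varphi)(x,\cdot)},\qquad
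\varphi_\lambda^+(x):=\int_Y\varphi(x,\cdot)\,\mathrm d\nu_{\lambda,(\psi-\delta_\lambda\varphi)(x,\cdot)}. \tag{2.2}
$$

All limits in $\lambda$ are taken as $\lambda\to+\infty$.

**Definition 2.1.** Functions $F_\lambda:X\to\mathbb R$ *Γ-converge* to $F:X\to\mathbb R$ if, at each $x\in X$:

- every family $x_\lambda\to x$ satisfies $\liminf_\lambda F_\lambda(x_\lambda)\ge F(x)$;
- some family $x_\lambda\to x$, called a recovery family, satisfies $\limsup_\lambda F_\lambda(x_\lambda)\le F(x)$.

## 3 On the mean energy of Gibbs measures

Our error term is

$$
\eta_\lambda:=\inf_{r>0}\Big\{\omega(r)-\frac1\lambda\log\alpha_\nu(r)\Big\}\ \ge 0. \tag{3.1}
$$

**Lemma 3.1.** *If $w:Y\to\mathbb R$ admits $\omega$ as a modulus of continuity, then for every $\lambda>0$,*

$$
\int_Yw\,\mathrm d\nu_{\lambda,w}\le\min_Yw+\eta_\lambda .
$$

*Proof.* We may assume that $\min_Yw=0$. Let $r>0$. On the ball of radius $r$ around a minimizer we have $w\le\omega(r)$. Hence, by Jensen's inequality,

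$$
\exp\Big(\lambda\int_Yw\,\mathrm d\nu_{\lambda,w}\Big)
\le\int_Ye^{\lambda w}\,\mathrm d\nu_{\lambda,w}
=\frac1{\int_Ye^{-\lambda w}\,\mathrm d\nu}
\le\frac{e^{\lambda\omega(r)}}{\alpha_\nu(r)}.
$$

Take logarithms, divide by $\lambda$, and take the infimum over $r$. □

## 4 Choosing the weights

All we shall ask of the weights is

$$
\delta_\lambda>0,\qquad\delta_\lambda\to0,\qquad\frac{\eta_\lambda}{\delta_\lambda}\to0. \tag{4.1}
$$

The weights constructed in [2, (4.4)–(4.6)] are

$$
\delta_\lambda:=2\sqrt{t_\lambda},\qquad
t_\lambda:=\inf\Big\{t>0:\theta(t)+\frac{\lambda t}2\ge0\Big\}, \tag{4.2}
$$

where $\theta(t):=\lim_{s\uparrow t}\log\alpha_\nu(\omega^{-1}(s))$. The function $\theta$ is finite and nondecreasing on $(0,+\infty)$, and $\theta\le\log\alpha_\nu\circ\omega^{-1}$.

**Lemma 4.1.** *The weights (4.2) satisfy (4.1), and $\eta_\lambda\le\delta_\lambda^2$.*

*Proof.* For small $r$, the space $Y$ contains two disjoint balls of radius $r$, so $\alpha_\nu(r)\le\frac12$. Thus $\theta\le-\log2$ near $0$, which gives $t_\lambda>0$. Any fixed $t>0$ belongs to the set in (4.2) for large $\lambda$, so $t_\lambda\to0$. By monotonicity, $2t_\lambda$ belongs to this set, that is, $\theta(2t_\lambda)\ge-\lambda t_\lambda$. Taking $r=\omega^{-1}(2t_\lambda)$ in (3.1), we get

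$$
\eta_\lambda\le2t_\lambda-\frac{\theta(2t_\lambda)}\lambda\le3t_\lambda\le\delta_\lambda^2. \qquad\square
$$

## 5 Γ-convergence to the optimistic value

**Theorem 5.1.** *In the setting of section 2, let the weights satisfy (4.1), as the weights (4.2) do. Then $\varphi_\lambda$ converges pointwise and Γ-converges to $\varphi_*$. Moreover, whenever $\delta_\lambda\le1$,*

$$
\varphi_\lambda\le\varphi_*+\frac{\eta_\lambda}{\delta_\lambda}\quad\text{on }X. \tag{5.1}
$$

*Proof.* Let $\delta_\lambda\le1$ and $x\in X$. The function $w:=(g+\delta_\lambda\varphi)(x,\cdot)$ has modulus $\omega$ by (2.1), and $\mu_\lambda^x:=\nu_{\lambda,w}$ is the measure which defines $\varphi_\lambda(x)$. At an optimistic best reply, $w$ takes the value $\delta_\lambda\varphi_*(x)$. Lemma 3.1 therefore gives

$$
\int_Yg(x,\cdot)\,\mathrm d\mu^x_\lambda+\delta_\lambda\varphi_\lambda(x)\le\delta_\lambda\varphi_*(x)+\eta_\lambda. \tag{5.2}
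$$

Since $g\ge0$, this proves (5.1). Since $|\varphi|\le M$, it also proves that

$$
\int_Yg(x,\cdot)\,\mathrm d\mu^x_\lambda\le\varepsilon_\lambda:=2M\delta_\lambda+\eta_\lambda\quad\text{for all }x\in X, \tag{5.3}
$$

and $\varepsilon_\lambda\to0$ by (4.1).

Now fix $x\in X$ and $c<\varphi_*(x)$. The open sets

$$
\{y\in Y:\varphi(x,y)+k\,g(x,y)>c\},\qquad k\in\mathbb N,
$$

increase with $k$. They cover $Y$, because $\varphi(x,y)>c$ whenever $g(x,y)=0$. By compactness, one of them equals $Y$. For this $k$, uniform continuity gives a neighbourhood $U$ of $x$ such that $\varphi+kg>c$ on $U\times Y$. Integrating against $\mu^{x'}_\lambda$ and using (5.3), we obtain

$$
\varphi_\lambda(x')\ge c-k\varepsilon_\lambda\quad\text{for all }x'\in U. \tag{5.4}
$$

As $k$ and $U$ do not depend on $\lambda$, and $c<\varphi_*(x)$ is arbitrary, it follows that $\liminf_\lambda\varphi_\lambda(x_\lambda)\ge\varphi_*(x)$ whenever $x_\lambda\to x$. Together with (5.1), this shows that $\varphi_\lambda(x)\to\varphi_*(x)$. In particular, $x_\lambda=x$ is a recovery family. □

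## 6 The pessimistic value

**Theorem 6.1.** *Under the assumptions of Theorem 5.1, $\varphi^+_\lambda$ converges pointwise to $\varphi^*$ and Γ-converges to $\underline{\varphi^*}$. Moreover, whenever $\delta_\lambda\le1$,*

$$
\varphi_\lambda^+\ge\varphi^*-\frac{\eta_\lambda}{\delta_\lambda}\quad\text{on }X. \tag{6.1}
$$

*Proof.* Replacing $\varphi$ by $-\varphi$ preserves (2.1), turns $\varphi_\lambda$ into $-\varphi_\lambda^+$, and turns $\varphi_*$ into $-\varphi^*$. Theorem 5.1 thus gives (6.1) and the pointwise convergence. If $x_\lambda\to x$, then (6.1) yields

$$
\liminf_\lambda\varphi_\lambda^+(x_\lambda)\ge\liminf_\lambda\varphi^*(x_\lambda)\ge\underline{\varphi^*}(x).
$$

To build a recovery family at $x$, pick $z_n\in B_{1/n}(x)$ with $\varphi^*(z_n)<\underline{\varphi^*}(x)+\frac1n$. By pointwise convergence, there are $\lambda_1<\lambda_2<\dots$ tending to $+\infty$ such that

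$$
\varphi_\lambda^+(z_n)<\underline{\varphi^*}(x)+\frac1n\quad\text{for all }\lambda\ge\lambda_n.
$$

It suffices to take $x_\lambda:=z_n$ for $\lambda_n\le\lambda<\lambda_{n+1}$, and $x_\lambda:=x$ for $\lambda<\lambda_1$. □

This completes the proof of Theorems 5.1 and 6.1 of [2].

## 7 Remarks

### 7.1 Admissible weights

Condition (4.1) implies the property $\lambda\delta_\lambda\to+\infty$ required in [2, (2.9)]. Indeed, if $\alpha_\nu(r_0)\le\frac12$, then separating the cases $r\ge r_0$ and $r<r_0$ in (3.1) gives

$$
\lambda\eta_\lambda\ge\min\{\lambda\omega(r_0),\log2\},
$$

while $\delta_\lambda/\eta_\lambda\to+\infty$.

It is observed in [2, Remark 4.4] that one may use other positive weights $\delta_\lambda\to0$, provided that

$$
\frac{\lambda\delta_\lambda\varepsilon}2+\theta\Big(\frac{\delta_\lambda\varepsilon}2\Big)\to+\infty\quad\text{for every }\varepsilon>0.
$$

These weights satisfy (4.1) as well: the choice $r=\omega^{-1}(\delta_\lambda\varepsilon/2)$ in (3.1) gives $\eta_\lambda\le\varepsilon\delta_\lambda$ for large $\lambda$.

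Suppose now that $\omega(r)=Cr^a$ and that $\alpha_\nu(r)\ge r^b/C$ for small $r$, with $a,b,C>0$. Then $r=\lambda^{-1/a}$ gives $\eta_\lambda=O(\lambda^{-1}\log\lambda)$. Hence the weights $\delta_\lambda=\lambda^{-\gamma}$ with $0<\gamma<1$ satisfy (4.1), and the error term in (5.1) and (6.1) is $O(\lambda^{\gamma-1}\log\lambda)$.

### 7.2 Concentration of the measures

The concentration result [2, Proposition 4.2], which is the main step of the original proof, can now be read off from the theorem. Fix $x$ and let $\mu$ be a weak star cluster point of $\mu_\lambda^x$. By (5.3) and Theorem 5.1,

$$
\int_Yg(x,\cdot)\,\mathrm d\mu=0,\qquad\int_Y\varphi(x,\cdot)\,\mathrm d\mu=\varphi_*(x).
$$

The first identity shows that the support of $\mu$ consists of best replies, so $\varphi(x,\cdot)\ge\varphi_*(x)$ there. The second then forces equality. Hence $\mu$ is supported by the optimistic best replies.

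### 7.3 The uniform bounds are one-sided

Inequality (5.1) cannot in general be improved to uniform convergence. Take $X=Y=[0,1]$, $\psi(x,y)=xy$ and $\varphi(x,y)=-y$. Then $\varphi_*(0)=-1$ and $\varphi_*(x)=0$ for $x>0$, whereas every $\varphi_\lambda$ is continuous. Changing the sign of $\varphi$ gives the same conclusion for (6.1).
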